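# How to obtain the Samassi–Tahraoui equation by counting level crossings?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Euler–Lagrange equation found by Samassi and Tahraoui for the functional
$$\int_0^1 f\big(x,u(\theta(x)),u'(\varphi(x))\big)\,dx .$$
The integrand is differentiable in its last two arguments and satisfies growth bounds. The deviations $\theta$ and $\varphi$ are absolutely continuous, preimages of null sets under $\varphi$ are null, and $\theta'\neq0$ almost everywhere outside the level sets of $\theta$ of positive measure. These assumptions are weaker than the original ones. No area or coarea formula is invoked: the proof consists of a first variation and the termwise integration of one series.

**Mathematics Subject Classification.** 49K21, 49K05, 26A46.

**Keywords and phrases.** Deviating arguments, Euler–Lagrange equation, level crossings.

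## 1. Introduction

Variational models with delay or memory lead to functionals in which the unknown and its derivative are read at displaced times:
$$J(u)=\int_0^1 f\big(x,u(\theta(x)),u'(\varphi(x))\big)\,dx. \tag{1}$$
Here $f=f(x,\eta,\xi)$, and the deviations $\theta,\varphi:[0,1]\to[0,1]$ need not be monotone. Given a class $W$ of functions, consider the problem
$$\inf\{J(u):u\in W\}. \tag{2}$$

Drakhlin, Litsyn and Stepanov [3] obtained a necessary condition for (2) in integrated form. Samassi and Tahraoui ([9, Thm. 2.1], see also [8]) proved that a solution $u$ satisfies
$$\frac{\partial}{\partial\eta}\big\langle\nu_t^\theta,f(\cdot,u(t),u'\circ\varphi)\big\rangle+\sum_{i\in I}\delta_{t_i}\int_{\{\theta=t_i\}}\frac{\partial f}{\partial\eta}(x,u\circ\theta,u'\circ\varphi)\,dx-\frac{d}{dt}\Big[\frac{\partial}{\partial\xi}\big\langle\mu_t^\varphi,f(\cdot,u\circ\theta,u'(t))\big\rangle\Big]=0 \tag{3}$$
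in $\mathcal D'(0,1)$. The $t_i$, $i\in I$, are the levels with $|\{\theta=t_i\}|>0$, of which there are at most countably many. With $E=\{x:\theta(x)\ne t_i\ \forall i\in I\}$, the two measures are
$$\nu_t^\theta=\sum_{x\in\theta^{-1}(t)}\frac{\mathbf 1_E(x)}{|\theta'(x)|}\,\delta_x,\qquad \mu_t^\varphi=\sum_{x\in\varphi^{-1}(t)}\frac{1}{|\varphi'(x)|}\,\delta_x .$$
The derivatives in $\eta$ and $\xi$ are taken at $\eta=u(t)$ and $\xi=u'(t)$. This is the main theorem of [9], and the applications given there rest on it.

The proof in [9] first extends the coarea and area formulas of [4] to absolutely continuous functions. It then derives Sobolev estimates for functions of the form $t\mapsto\int_{\{\theta>t\}}w$, rewrites the first variation in terms of such functions, and differentiates them.

The difficulty lies in the change of variable $t=\theta(x)$, Proposition 2.1 below. As a statement this is a form of the classical area formula, and quoting it would only displace the work. Its usual proofs either decompose the map into almost linear pieces [4], or start from Banach's theorem that the number of preimages integrates to the total variation ([1], see also [5]). In the second case one must still identify the variation, and pass from intervals to Borel sets and then to functions.

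The argument closest to ours is that of Bertoin and Yor [2], written for general functions of finite variation. It uses the signed count of crossings, which is formula (8) there and (6) below. It combines this with Banach's partition argument to bound the number of preimages, a chain rule and the monotone class theorem.

Our observation is that the number of preimages never has to be estimated. We expand $w/\theta'$ in a series of indicator functions of intervals, as in Mikusiński's approach to the integral [6], but for the measure $|\theta'|\,dx$. On almost every level set, the signed sum of each term telescopes. This gives an explicit series, formula (7), from which measurability, integrability and the value of the integral follow together. Besides elementary Lebesgue integration, we use only the fundamental theorem of calculus for absolutely continuous functions. The exponent conditions of [9] become unnecessary.

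Section 2 contains the whole proof. Section 3 is a supplement on the control problems of [9]. It recovers their Euler–Lagrange equation in full, and their inequality for the control under additional assumptions.

## 2. Euler–Lagrange equation of problem (2)

Let $\psi:[0,1]\to[0,1]$ be absolutely continuous, and let $m$ be the finite measure $m(A)=\int_A|\psi'|\,dx$. The following lemma is classical (cf. [10]).

**Lemma 2.1.** *If $m(A)=0$, then $|\psi(A)|=0$. Moreover, for a.e. $t$ the set $\psi^{-1}(t)$ is finite and consists of points of $(0,1)$ at which $\psi$ has a finite nonzero derivative.*

*Proof.* Given $\varepsilon>0$, cover $A$ by a relatively open set $U\subset[0,1]$ with $m(U)<\varepsilon$. Each component $K$ of $U$ is mapped onto an interval of length at most $m(K)$. Hence $\psi(A)$ has outer measure less than $\varepsilon$.

Apply this to the set $Z$ formed by $0$, $1$ and the points where $\psi$ is not differentiable or $\psi'=0$. For $t\notin\psi(Z)$, the compact set $\psi^{-1}(t)$ has only isolated points, so it is finite. $\square$

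By the lemma, if $w$ is defined almost everywhere, then so is
$$S_\psi w(t)=\sum_{x\in\psi^{-1}(t)}\frac{w(x)}{|\psi'(x)|}.$$

**Proposition 2.1.** *Let $w\in L^1(0,1)$ vanish a.e. on $\{\psi'=0\}$. Then $S_\psi w\in L^1(0,1)$, and for every $\zeta\in C([0,1])$,*
$$\int_0^1w(x)\,\zeta(\psi(x))\,dx=\int_0^1S_\psi w(t)\,\zeta(t)\,dt. \tag{4}$$

*Proof.* Since $S_\psi(w\cdot\zeta\circ\psi)=\zeta\,S_\psi w$, it suffices to treat $\zeta=1$. The function $w/\psi'$ belongs to $L^1(m)$, where step functions are dense. Hence
$$\frac{w}{\psi'}=\sum_nc_n\mathbf 1_{(r_n,s_n)}\quad m\text{-a.e.},\qquad\text{with}\quad\sum_n|c_n|\int_{r_n}^{s_n}|\psi'|\,dx<\infty. \tag{5}$$
Indeed, take $h_0=0$ and step functions $h_k$, $k\ge1$, within $2^{-k}$ of $w/\psi'$ in $L^1(m)$, and split each $h_k-h_{k-1}$ over its intervals of constancy.

By Lemma 2.1, for a.e. $t$ the set $\psi^{-1}(t)$ is finite and contains no $r_n$ or $s_n$, and at each of its points $\psi'\ne0$ and the expansion (5) holds. Fix such a $t$. The function $x\mapsto\mathbf 1_{\{t<\psi(x)\}}$ is locally constant off $\psi^{-1}(t)$ and jumps by $\operatorname{sgn}\psi'(x)$ at each $x\in\psi^{-1}(t)$. Adding its jumps between $r_n$ and $s_n$ gives
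$$\sum_{x\in\psi^{-1}(t)}\mathbf 1_{(r_n,s_n)}(x)\operatorname{sgn}\psi'(x)=\mathbf 1_{\{t<\psi(s_n)\}}-\mathbf 1_{\{t<\psi(r_n)\}}. \tag{6}$$
Multiply by $c_n$ and sum over $n$:
$$S_\psi w(t)=\sum_nc_n\big(\mathbf 1_{\{t<\psi(s_n)\}}-\mathbf 1_{\{t<\psi(r_n)\}}\big)\quad\text{for a.e. }t. \tag{7}$$
The $n$-th term has norm $|c_n|\,|\psi(s_n)-\psi(r_n)|$ in $L^1(0,1)$, and these norms are summable by (5). Thus $S_\psi w\in L^1(0,1)$, and
$$\int_0^1S_\psi w\,dt=\sum_nc_n\big(\psi(s_n)-\psi(r_n)\big)=\sum_nc_n\int_{r_n}^{s_n}\psi'\,dx=\int_0^1w\,dx .$$
The last equality follows from (5), because $w=0$ a.e. on $\{\psi'=0\}$. $\square$

We return to problem (2). Fix $1\le p<\infty$ and assume the following.

**(H1)** $f$ is measurable in $x$. For a.e. $x$ it is differentiable in $(\eta,\xi)$ and satisfies $|f|+|f_\eta|+|f_\xi|\le C(1+|\xi|^p)$.

**(H2)** $\theta:[0,1]\to[0,1]$ is absolutely continuous, and $\theta'\neq0$ a.e. on $E$.

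**(H3)** $\varphi:[0,1]\to[0,1]$ is absolutely continuous, and $|\varphi^{-1}(e)|=0$ whenever $|e|=0$.

**(H4)** The elements of $W$ are functions $u:[0,1]\to\mathbb R$, locally absolutely continuous in $(0,1)$, with $u'\circ\varphi\in L^p(0,1)$. Moreover $W+\mathcal D(0,1)\subset W$.

By (H3), $u'\circ\varphi$ is defined almost everywhere and is measurable.

**Theorem 2.1.** *Under (H1)–(H4), every solution $u$ of (2) satisfies (3) in $\mathcal D'(0,1)$. The first term of (3) and the expression in square brackets belong to $L^1(0,1)$, and the coefficients of the Dirac masses are absolutely summable.*

**Remark 2.1.** This contains Theorem 2.1 of [9]. The growth condition [9, (25)] implies the bound in (H1). Condition [9, (27)] places $\mathbf 1_E/|\theta'|$ in a Lebesgue space, which gives (H2). Condition [9, (29)] is the null set condition in (H3). The space [9, (24)] satisfies (H4), since its weight is the density of the image of Lebesgue measure under $\varphi$. We do not need the rest of [9, (27), (28)], the convexity and coercivity of $f$, or the surjectivity of the deviations.

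*Proof of Theorem 2.1.* Let $a(x)$ and $b(x)$ be the values of $f_\eta$ and $f_\xi$ at $\big(x,u(\theta(x)),u'(\varphi(x))\big)$. By (H1) and (H4), $J(u)$ is finite and $a,b\in L^1(0,1)$.

**First step.** Let $\zeta\in\mathcal D(0,1)$ and $0<|\varepsilon|\le1$. By the mean value theorem, the integrand of $(J(u+\varepsilon\zeta)-J(u))/\varepsilon$ is bounded by $C_\zeta(1+|u'\circ\varphi|^p)$. Dominated convergence and the minimality of $u$ give
$$\int_0^1a\,(\zeta\circ\theta)\,dx+\int_0^1b\,(\zeta'\circ\varphi)\,dx=0. \tag{8}$$

**Second step.** Split $[0,1]$ into $E$ and the sets $\{\theta=t_i\}$. By (H2), Proposition 2.1 applies to $\theta$ and $a\mathbf 1_E$, so
$$\int_0^1a\,(\zeta\circ\theta)\,dx=\int_0^1S_\theta(a\mathbf 1_E)\,\zeta\,dt+\sum_{i\in I}\zeta(t_i)\int_{\{\theta=t_i\}}a\,dx, \tag{9}$$
where $\sum_i\big|\int_{\{\theta=t_i\}}a\big|\le\|a\|_{L^1}$. The set $\{\varphi'=0\}$ has a null image under $\varphi$ by Lemma 2.1, so it is null by (H3). Hence Proposition 2.1 turns the second integral in (8) into $\int_0^1(S_\varphi b)\,\zeta'\,dt$. Therefore (8) reads
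$$S_\theta(a\mathbf 1_E)+\sum_{i\in I}\delta_{t_i}\int_{\{\theta=t_i\}}a\,dx-\frac d{dt}S_\varphi b=0\quad\text{in }\mathcal D'(0,1),$$
with $S_\theta(a\mathbf 1_E)$ and $S_\varphi b$ in $L^1(0,1)$.

This is (3). Indeed, by Lemma 2.1, for a.e. $t$ the sets $\theta^{-1}(t)$ and $\varphi^{-1}(t)$ are finite and avoid the null set of those $x$ for which $f(x,\cdot,\cdot)$ is not differentiable or $u'(\varphi(x))$ is undefined. The two pairings in (3) are then finite sums and can be differentiated term by term. Since $u\circ\theta=u(t)$ on $\theta^{-1}(t)$ and $u'\circ\varphi=u'(t)$ on $\varphi^{-1}(t)$, their derivatives are $S_\theta(a\mathbf 1_E)(t)$ and $S_\varphi b(t)$. $\square$

**Remarks 2.2.**

1. For $u$ with values in $\mathbb R^N$, vary one component at a time. The same proof gives (3) with $\partial/\partial\eta_j$ and $\partial/\partial\xi_j$, for $j=1,\dots,N$. Each component may have its own deviations satisfying (H2) and (H3).

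2. The condition $\theta'\ne0$ a.e. on $E$ cannot be weakened. Suppose that $\theta$ is absolutely continuous and that $D=E\cap\{\theta'=0\}$ has positive measure. Take
$$\varphi(x)=x,\qquad W=W_0^{1,2}(0,1),\qquad f=\tfrac12\xi^2+\mathbf 1_D(x)\arctan\eta .$$
A minimizer $u$ exists by the direct method. Since $|\theta(D)|=0$, equation (3) would read $u''=0$. Then (8) would give $\int_Da\,(\zeta\circ\theta)\,dx=0$ for all $\zeta\in\mathcal D(0,1)$. This is impossible, because $a>0$ on $D$ and $0<\theta<1$ a.e. on $E$.

## 3. Application to control problems whose state is the deviation

As in [9, Sect. 5], consider the minimization of
$$J(u,v)=\int_0^1f\big(t,u(t),u'(t),u(\theta_v(t)),\theta_v(t),v(t)\big)\,dt$$
over $W_0^{1,p}(0,1)\times\mathcal U$. Here $\mathcal U\subset L^1(0,1)$, and each $v\in\mathcal U$ determines an absolutely continuous state $\theta_v:[0,1]\to[0,1]$ through
$$\theta_v'=g(t,\theta_v,v),\qquad\theta_v(0)=\theta_0 .$$
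We assume that $f(t,\eta_1,\xi,\eta_2,\alpha,\beta)$ is measurable in $t$ and $C^1$ in the other variables. We also assume that $f$ and its five partial derivatives are bounded in absolute value by $C(1+|\eta_1|^p+|\xi|^p+|\eta_2|^p+|\beta|)$.

Let $(\bar u,\bar v)$ be a minimizer and put $\bar\theta=\theta_{\bar v}$. A bar over a function denotes its value along this solution, and $E$ and $t_i$ now refer to $\bar\theta$. The next statement contains part (i) of Theorems 5.1 and 5.2 of [9].

**Corollary 3.1.** *If $\bar\theta$ satisfies (H2), then*
$$\bar f_{\eta_1}+S_{\bar\theta}(\bar f_{\eta_2}\mathbf 1_E)+\sum_{i\in I}\delta_{t_i}\int_{\{\bar\theta=t_i\}}\bar f_{\eta_2}\,ds-\frac d{dt}\bar f_\xi=0\quad\text{in }\mathcal D'(0,1).$$

*Proof.* Keep $\bar v$ fixed and vary $\bar u$ as in the first step above. The dominating function is now $C_\zeta(1+|\bar u'|^p+|\bar v|)$, and we get
$$\int_0^1\big(\bar f_{\eta_1}\zeta+\bar f_\xi\zeta'+\bar f_{\eta_2}\,\zeta\circ\bar\theta\big)\,dt=0 .$$
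Apply (9), which holds for every $a\in L^1(0,1)$, to $\theta=\bar\theta$ and $a=\bar f_{\eta_2}$. $\square$

Part (ii) of those theorems is an inequality obtained by varying $v$, and it involves no sum over level sets. We prove it only under additional assumptions, using the classical increment formula of control theory (cf. [7]).

**Proposition 3.1.** *Assume that:*

- *(i) $g(t,\alpha,\beta)$ is continuous, and is $C^1$ in $(\alpha,\beta)$ with bounded partial derivatives;*
- *(ii) $\bar v$ is bounded, and $\bar u$ is Lipschitz and differentiable at $\bar\theta(t)$ for a.e. $t$;*
- *(iii) for each $h\in\mathcal D(0,1)$ with $h\ge0$, the control $v_\varepsilon=(1-\varepsilon h)\bar v$ belongs to $\mathcal U$ for small $\varepsilon>0$.*

*Let $q$ solve $-q'=\bar g_\alpha q+\bar f_{\eta_2}\,\bar u'\circ\bar\theta+\bar f_\alpha$ with $q(1)=0$. Then $\bar v\,(\bar f_\beta+q\,\bar g_\beta)\le0$ a.e.*

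*Proof.* Put
$$H(t,\alpha,\beta)=f\big(t,\bar u(t),\bar u'(t),\bar u(\alpha),\alpha,\beta\big)+q(t)g(t,\alpha,\beta),$$
so that $q'=-\bar H_\alpha$. Write $\theta_\varepsilon=\theta_{v_\varepsilon}$. Gronwall's lemma gives $\|\theta_\varepsilon-\bar\theta\|_\infty=O(\varepsilon)$. Since $q\,(\theta_\varepsilon-\bar\theta)$ vanishes at $0$ and $1$, its derivative has integral zero, and therefore
$$0\le J(\bar u,v_\varepsilon)-J(\bar u,\bar v)=\int_0^1\big[H(t,\theta_\varepsilon,v_\varepsilon)-H(t,\bar\theta,\bar v)-\bar H_\alpha\,(\theta_\varepsilon-\bar\theta)\big]\,dt .$$
Divided by $\varepsilon$, the integrand tends a.e. to $-h\bar v\bar H_\beta$. By (i), (ii) and the growth bound, it is dominated by a multiple of $1+|\bar u'|^p$. Hence $\int_0^1h\,\bar v\,\bar H_\beta\,dt\le0$ for every nonnegative $h\in\mathcal D(0,1)$. $\square$

**Remark 3.1.** The Lipschitz condition on $\bar u$ and assumption (iii) are not stated in [9, Thm. 5.2]. Without (iii), the inequality can fail when the constraint $\theta_v\in[0,1]$ is active. Take $p=2$, $f=\xi^2+\beta$, $g=\beta-1$, $\theta_0=\frac12$, and controls with values in $[0,1]$. The constraint $\theta_v(1)\ge0$ forces $\int_0^1v\,dt\ge\frac12$. Thus $(\bar u,\bar v)=(0,\frac12)$ is optimal, with $\bar\theta(t)=(1-t)/2$. But $q=0$, so $\bar v(\bar f_\beta+q\bar g_\beta)=\frac12>0$. This affects neither Theorem 2.1 nor Corollary 3.1.
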